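\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,{\rm d}}

\title{A Short Proof of the Revenue Ranking for\\ All-Pay Auctions with Fractional Forfeits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an auction with fractional forfeits the winner pays her bid, and each loser pays a fixed fraction $\beta\in[0,1]$ of her own. Kang \& Unwin showed, in the symmetric model with affiliated signals and no ties, that no fraction raises more expected revenue than $\beta=1$, provided the conditional density $f(y|x)$ of the highest rival signal is non-decreasing in the bidder's own signal $x$. We prove this in a few lines: the hypothesis makes that distribution independent of $x$, and the product rule then shows that all the revenues are equal. The ranking also has a short proof with dependent signals. Under the weaker Krishna--Morgan condition, that the expected value $v(x,y)$ times $f(y|x)$ is non-decreasing in $x$, we obtain it by integrating the bidders' first-order condition. Under the same condition we verify that the bids form an equilibrium and that revenue is non-decreasing in $\beta$. For $\beta>0$, an example shows that affiliation alone does not make these bids an equilibrium.

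\vspace{3mm}
\noindent\textit{Keywords:} All-pay Auction, Fractional Forfeit, Affiliation, Revenue Ranking
\end{abstract}

\section{Introduction}

Sealed-bid auctions differ in what they ask of the losers. A loser in a first-price auction pays nothing, while a loser in an all-pay auction pays her whole bid. Many competitions lie between the two, since an unsuccessful party recovers some of its outlay. A natural model charges each loser a fraction $\beta$ of her bid, and one can then ask which fraction the seller prefers.

Milgrom \& Weber \cite{MW} introduced the model of affiliated signals and found the equilibrium for $\beta=0$. Krishna \& Morgan \cite{KM} found the equilibrium for $\beta=1$ under a monotonicity condition, and showed that it raises at least as much revenue as the first-price auction; see also Amann \& Leininger \cite{AL}. Kang \& Unwin \cite{KU} treated the intermediate fractions. They derived a bidding strategy for each $\beta$ and stated that it is an equilibrium (their Theorem~3). Their main result (their Theorem~4) is that expected revenue is maximized at $\beta=1$ if the density $f(y|x)$ of the highest rival signal is increasing in the bidder's own signal $x$. Their proof writes the expected payment as an integral against an exponential kernel. It then bounds the kernel by combining the hypothesis with a lemma of Milgrom \& Weber on reverse hazard rates, a logarithmic integration and stochastic dominance.

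Here we dispense with the kernel estimate and the lemma, and compare payments directly from the first-order condition, one side of which is the derivative of the all-pay bid. Under the hypothesis of \cite{KU} the other side is exactly the derivative of the expected payment, because a probability density cannot rise everywhere. This proves their theorem, with equality (Theorem~\ref{thm:KU}). Under the weaker condition of Krishna \& Morgan, which allows dependent signals, one exchange of integrals reduces the ranking to an elementary inequality that does not involve $\beta$ (Theorem~\ref{thm:KM}). Under that condition we also check the equilibrium property (Theorem~\ref{thm:eq}) and order all the fractions (Theorem~\ref{thm:mono}). Throughout, we use the non-degeneracy conventions of Section~2 to exclude ties, but we assume no smoothness.

Several of the ideas are classical. The equilibrium check follows the single-crossing pattern of \cite{MW,KM}. Once independence has been noticed, Theorem~\ref{thm:KU} is a revenue equivalence calculation in the manner of Myerson \cite{Myerson} and Riley \& Samuelson \cite{RS}. The closest relative of Theorem~\ref{thm:KM} is the linkage principle of \cite{MW}, as extended in \cite{KM} to auctions in which losers pay (see also \cite[Ch.~7]{Krishna}). In a smooth model that principle gives the ranking, once the equilibria are known, by differentiating beliefs with respect to the bidder's signal. Our argument is an integrated counterpart that needs no such derivative. None of these auction theorems is used in the proofs.

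Section 2 sets out the model. Section 3 treats the equilibrium and the theorem of Kang \& Unwin. Section 4 extends the ranking to dependent signals and gives two examples, and Section 5 concludes.

\section{Background: Affiliated Signals}

We work in the symmetric model of \cite{MW}. There are $n\ge2$ risk-neutral bidders, who submit non-negative bids. Their signals $X_1,\dots,X_n$ lie in an open interval with lower endpoint $a\ge-\infty$. The value of the object to bidder $i$ is $V_i=u(S,X_i,\{X_j\}_{j\ne i})$, where $S$ is not observed by the bidders and $u$ is non-negative and non-decreasing. Values have finite mean. The joint density $p$ of $(S,X_1,\dots,X_n)$ is symmetric in the signals and affiliated, meaning that $p(z\vee z')p(z\wedge z')\ge p(z)p(z')$.

Let $Y_1=\max_{j\ne1}X_j$. Write $f(y|x)$ and $F(y|x)$ for the density and distribution function of $Y_1$ given $X_1=x$, and let $v(x,y)=E[V_1|X_1=x,Y_1=y]$, which we take to be finite. The variables $S$, $X_1$ and the ordered rival signals are affiliated, so the expectation of a non-decreasing function of them, given the values of some of them, is non-decreasing in those values \cite[Theorems 2 and 5]{MW}. We need only two instances, both of which are also used in \cite{KU}:
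\begin{equation}\label{aff}
v(x,y)\text{ is non-decreasing in $x$ and $y$},\qquad F(y|x)\text{ is non-increasing in $x$}.
\end{equation}

The bid function is taken to be invertible in \cite{KU}. To ensure this we adopt the usual non-degeneracy conventions: $v(t,t)$ is strictly increasing, and $f(t|t)>0$ for almost every $t$. Since the interval of signals is open, it follows that $v>0$ everywhere.

The hypotheses of Kang \& Unwin and of Krishna \& Morgan are, respectively, that for each $y$
\begin{align}
f(y|x)&\text{ is non-decreasing in }x,\tag{KU}\label{KU}\\
v(x,y)f(y|x)&\text{ is non-decreasing in }x.\tag{KM}\label{KM}
\end{align}
By \eqref{aff}, the first implies the second.

\section{Auctions with Fractional Forfeits}

Fix $\beta\in[0,1]$. The payoff of bidder $i$ is
\[
W_i=\begin{cases}V_i-b_i & b_i>\max_{j\ne i}b_j\\ -\beta b_i & b_i<\max_{j\ne i}b_j\end{cases}~.
\]
Ties will have probability zero, so the rule for them is immaterial. Set
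\[
D(y|x)=\beta+(1-\beta)F(y|x).
\]
This is the share of her bid that a bidder with signal $x$ expects to pay if she outbids exactly the signals below $y$. When her rivals use a strictly increasing strategy $\alpha$, her expected payoff from bidding $\alpha(z)$ is therefore
\[
\Pi(\alpha(z),x)=\int_a^z v(x,y)f(y|x)\dd y-\alpha(z)D(z|x).
\]
If $\alpha$ is locally absolutely continuous then so is this function of $z$, and its derivative is almost everywhere
\[
M(z,x)=\bigl[v(x,z)-(1-\beta)\alpha(z)\bigr]f(z|x)-\alpha'(z)D(z|x).
\]
The first-order condition $M(t,t)=0$ reads
\begin{equation}\label{foc}
\alpha'(t)D(t|t)+(1-\beta)\alpha(t)f(t|t)=v(t,t)f(t|t).
\end{equation}
The strategy of \cite{KU} is the solution $\alpha=\alpha_\beta$ given by
\begin{equation}\label{bid}
\alpha_\beta(x)=\int_a^x v(s,s)\lambda_\beta(s)\exp\Bigl(-(1-\beta)\int_s^x\lambda_\beta(t)\dd t\Bigr)\dd s,
\qquad \lambda_\beta(t)=\frac{f(t|t)}{D(t|t)}.
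\end{equation}
We record its routine properties, which are checked in Appendix A.

\begin{lemma}\label{lem:bid}
Assume \eqref{KM}. Then $\alpha$ is finite, positive, strictly increasing and locally absolutely continuous, and it satisfies eq.~\eqref{foc} almost everywhere. Moreover $(1-\beta)\alpha(x)<v(x,x)$, and $\beta\alpha(x)\to0$ as $x\downarrow a$.
\end{lemma}

\begin{theorem}\label{thm:eq}
Under \eqref{KM}, and in particular under \eqref{KU}, the strategy $\alpha_\beta$ is a symmetric equilibrium for every $\beta\in[0,1]$.
\end{theorem}

\begin{proof}
Fix $z$ at which eq.~\eqref{foc} holds, and put $c=(1-\beta)\alpha(z)$, so that $0\le c<v(z,z)$. Writing $w^+=\max(w,0)$, consider
\[
\Bigl(1-\frac{c}{v(x,z)}\Bigr)^{+}\cdot v(x,z)f(z|x)\;-\;\alpha'(z)D(z|x).
\]
By \eqref{aff} and \eqref{KM} this is non-decreasing in $x$, since the first term is a product of two non-negative non-decreasing factors. It is at least $M(z,x)$, with equality for $x\ge z$, and so it vanishes at $x=z$. Hence $M(z,x)\ge0$ for $z\le x$ and $M(z,x)\le0$ for $z\ge x$. Thus $\Pi(\alpha(z),x)$ is largest at $z=x$.

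A bid below the range of $\alpha$ loses surely and earns at most $0=\lim_{z\downarrow a}\Pi(\alpha(z),x)$. A bid above the range wins surely and earns at most the limit of $\Pi(\alpha(z),x)$ at the upper endpoint. Neither improves on $\alpha(x)$.
\end{proof}

We turn to revenue. The expected payment of a bidder with signal $x$, and the expected revenue of the seller, are
\[
e_\beta(x)=\alpha_\beta(x)D(x|x),\qquad R_\beta=nE[e_\beta(X_1)].
\]
In particular $e_1(x)=\alpha_1(x)=\int_a^xv(t,t)f(t|t)\dd t$, so the right side of eq.~\eqref{foc} is $e_1'(t)$ whatever the value of $\beta$. The following is Theorem 4 of \cite{KU}, with a sharper conclusion.

\begin{theorem}\label{thm:KU}
Under \eqref{KU}, $R_\beta\le R_1$ for every $\beta\in[0,1]$. In fact $e_\beta(x)=e_1(x)$ for every $x$.
\end{theorem}

\begin{proof}
For $s<x$ the function $f(\cdot|x)-f(\cdot|s)$ is non-negative and has integral $1-1=0$, so it vanishes almost everywhere. Thus $F(y|x)=F(y)$ does not depend on $x$. Since $f(t|s)\le f(t|t)\le f(t|x)$ for $t\in[s,x]$, also $f(t|t)=F'(t)$ almost everywhere. By the product rule, the left side of eq.~\eqref{foc} is then the derivative of
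\[
e_\beta(t)=\alpha(t)\bigl[\beta+(1-\beta)F(t)\bigr].
\]
So $e_\beta'=e_1'$ almost everywhere. Both functions are locally absolutely continuous and tend to zero at $a$, and hence they are equal.
\end{proof}

The statement in \cite{KU} uses the words `less than', and the inequality proved there is $e_\beta\le e_1$. Theorem~\ref{thm:KU} shows that the weak reading is the only possible one. For the forfeit to matter to the seller, a bidder's signal must tell her something about her chance of winning, and \eqref{KU} rules this out.

\section{Auctions with Dependent Signals}

We now assume only \eqref{KM}. The identity $f(t|t)=F'(t)$ used above is replaced by an inequality.

\begin{lemma}\label{lem:diag}
Under \eqref{KM}, for $s\le x$,
\[
F(x|x)\le F(s|s)+\int_s^x f(t|t)\dd t.
\]
\end{lemma}

\begin{proof}
By \eqref{aff},
\begin{equation}\label{step}
F(x|x)-F(s|s)\le F(x|s)-F(s|s)=\int_s^xf(t|s)\dd t.
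\end{equation}
Cut $[s,x]$ into $N$ equal pieces, and let $t_N$ be the left endpoint of the piece containing $t$. By \eqref{aff} and \eqref{KM}, $v(t_N,t_N)f(t|t_N)\le v(t_N,t)f(t|t_N)\le v(t,t)f(t|t)$. Applying \eqref{step} to each piece and adding, we get
\[
F(x|x)-F(s|s)\le\int_s^x\frac{v(t,t)f(t|t)}{v(t_N,t_N)}\dd t.
\]
A monotone function is continuous almost everywhere, so the integrand tends to $f(t|t)$ almost everywhere as $N\to\infty$. It is dominated by the integrable function $e_1'(t)/v(s,s)$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:KM}
Under \eqref{KM}, $e_\beta(x)\le e_1(x)$ for every $x$ and every $\beta\in[0,1]$. Hence $R_\beta\le R_1$.
\end{theorem}

\begin{proof}
Let $\beta>0$, so that $\alpha(t)=\int_a^t\alpha'(s)\dd s$ with $\alpha'\ge0$. Integrate eq.~\eqref{foc}, exchange the order of integration in the second term, and apply Lemma~\ref{lem:diag}:
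\begin{equation}\label{main}
e_1(x)=\int_a^x\alpha'(s)\Bigl[D(s|s)+(1-\beta)\int_s^xf(t|t)\dd t\Bigr]\dd s
\;\ge\;\int_a^x\alpha'(s)D(x|x)\dd s=e_\beta(x).
\end{equation}
As $\beta\downarrow0$ the function $(1-\beta)\lambda_\beta$ increases to $\lambda_0$, so the integrand in eq.~\eqref{bid} converges pointwise. Fatou's lemma gives
\begin{equation}\label{fatou}
e_0(x)\le\liminf_{\beta\downarrow0}e_\beta(x),
\end{equation}
which settles the case $\beta=0$.
\end{proof}

In economic terms, eq.~\eqref{main} splits a bid into increments $\alpha'(s)\dd s$. With a fractional forfeit the bidder expects to pay the same share $D(x|x)$ of each increment. The all-pay bid weights each increment by the bracket, which is at least as large because it omits the fall in the chance of winning as a higher signal predicts stronger rivals.

The proof in \cite{KU} uses only one side of \eqref{KU}, namely $f(t|s)\le f(t|t)$ for $s\le t$. Under that assumption Lemma~\ref{lem:diag} is immediate from \eqref{step}, with no subdivision, and the comparison consists of the two lines \eqref{step} and \eqref{main}.\footnote{For $\beta>0$ this version of the inequality $e_\beta\le e_1$ does not need \eqref{KM}, provided $\alpha_1$ is finite. Indeed $\lambda_\beta(t)\le\alpha_1'(t)/(\beta v(t,t))$ is then locally integrable, which replaces the first paragraph of Appendix A.}

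The identity in eq.~\eqref{main} also orders the intermediate fractions. Such an ordering is asserted in the concluding section of \cite{KU}, although the proof there makes only the comparison with $\beta=1$.

\begin{theorem}\label{thm:mono}
Under \eqref{KM}, $e_\beta(x)$ and $R_\beta$ are non-decreasing in $\beta\in[0,1]$.
\end{theorem}

\noindent The proof is given in Appendix B.

\medskip
We close with two examples. Both have two bidders and use the affiliated density $\frac45(1+xy)$ on the unit square, which appears for another purpose in \cite[Section 5]{KU}. Here
\[
f(y|x)=\frac{2(1+xy)}{2+x},\qquad F(y|x)=\frac{2y+xy^2}{2+x}.
\]

First take private values $v(x,y)=x$. Then \eqref{KM} holds and \eqref{KU} fails. Since
\[
f(t|t)-\frac{\rm d}{{\rm d}t}F(t|t)=\frac{2t(1-t)}{(2+t)^2}>0\qquad(0<t<1),
\]
Lemma~\ref{lem:diag} is strict for $s<x$, and so is eq.~\eqref{main} for $0<\beta<1$. Together with Theorem~\ref{thm:mono} this gives $R_\beta<R_1$ for all $\beta<1$.

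Next take $v(x,y)=4+x$ and any $\beta\in(0,1]$. The function \eqref{bid} is smooth on $[0,1]$, satisfies eq.~\eqref{foc}, and has $\alpha(0)=0$ and $\beta\alpha'(0)=4$. Therefore $M(0,x)=-2x/(2+x)$ and $\partial_xM(0,0)=-1$. By continuity, $\partial_xM<0$ on some square $[0,\delta]^2$. As $M(z,z)=0$, we have $M(z,x)<0$ for $0\le z<x\le\delta$, and so
\[
\Pi(\alpha(x),x)=\int_0^xM(z,x)\dd z<0\qquad(0<x\le\delta).
\]
These bidders do better by bidding zero. Theorem 3 of \cite{KU} is stated under affiliation alone, so for every $\beta\in(0,1]$ it needs a further hypothesis, such as the one in our Theorem~\ref{thm:eq}. For $\beta=1$ it is well known that affiliation can destroy monotone equilibria; see for example \cite{CMV}.

\section{Concluding Remarks}

The revenue ranking for fractional forfeits can be read from the bidders' first-order condition without estimating its solution against a kernel. Under the hypothesis of Kang \& Unwin, that condition says that all fractions raise the same revenue. Under the weaker hypothesis of Krishna \& Morgan, the same bids remain an equilibrium, revenue is non-decreasing in the fraction, and the full forfeit can be strictly best.

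When \eqref{KM} fails, the second example shows that the bids \eqref{bid} need not be an equilibrium. It would be interesting to know which fraction the seller prefers in that case.

\section*{Appendix A: Proof of Lemma 1}

By \eqref{KM} and \eqref{aff},
\[
0<\alpha_1(x)\le\int_a^xv(x,t)f(t|x)\dd t\le v(x,x)F(x|x).
\]
So $\alpha_1$ is finite, and the lemma holds for $\beta=1$. Also $D(t|t)\ge F(t|t)\ge\alpha_1(t)/v(t,t)>0$. Thus $\lambda_\beta\le\alpha_1'/\alpha_1$ almost everywhere, and $\lambda_\beta$ is locally integrable.

Let $\beta<1$, and write $L(s,x)$ for the exponential factor in eq.~\eqref{bid}. It is positive, increases in $s$, and equals $1$ at $s=x$. Hence $\partial_sL(s,x)$ is non-negative with integral at most $1$ over $(a,x)$, and
\[
0<(1-\beta)\alpha(x)=\int_a^xv(s,s)\,\partial_sL(s,x)\dd s<v(x,x).
\]
For any fixed $x_0$ we have $L(s,x)=L(s,x_0)L(x_0,x)$, so $\alpha$ is a product of two locally absolutely continuous functions. Differentiating gives, almost everywhere,
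\begin{equation}\label{ode}
\alpha'(t)=\lambda_\beta(t)\bigl[v(t,t)-(1-\beta)\alpha(t)\bigr]>0.
\end{equation}
This is eq.~\eqref{foc}, and it shows that $\alpha$ is strictly increasing. Finally $\beta\lambda_\beta(s)\le f(s|s)$, so $\beta\alpha(x)\le\alpha_1(x)\to0$ as $x\downarrow a$. \qed

\section*{Appendix B: Proof of Theorem 4}

By \eqref{fatou} it suffices to compare fractions $0<\beta<\gamma\le1$. Let $r_\beta=(1-\beta)\alpha_\beta$ be the amount a loser keeps, with $r_\beta(a)=0$. By eq.~\eqref{ode},
\[
r_\beta'(t)=(1-\beta)\lambda_\beta(t)\bigl[v(t,t)-r_\beta(t)\bigr].
\]
The bracket is positive and the coefficient $(1-\beta)\lambda_\beta(t)$ is non-increasing in $\beta$. Hence $r_\gamma'\le r_\beta'$ almost everywhere on the set where $r_\gamma>r_\beta$. The difference $r_\gamma-r_\beta$ starts at zero and cannot increase while it is positive, so $r_\gamma\le r_\beta$ everywhere.

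Fix $x$ and put $g(s)=F(s|s)+\int_s^xf(t|t)\dd t-F(x|x)$ for $a<s\le x$. By Lemma~\ref{lem:diag}, $g$ is non-negative and non-increasing. For $w>0$ the set $\{g>w\}$ is therefore an interval from $a$ to some $\sigma(w)$, where $\sigma(w)=a$ if the set is empty. The two equalities in eq.~\eqref{main} and Tonelli's theorem give
\[
e_1(x)-e_\beta(x)=\int_a^xr_\beta'(s)g(s)\dd s=\int_0^\infty r_\beta(\sigma(w))\dd w.
\]
Since $\sigma$ does not depend on $\beta$ and $r_\gamma\le r_\beta$, we obtain $e_\beta(x)\le e_\gamma(x)$. Taking expectations gives $R_\beta\le R_\gamma$. \qed

\begin{thebibliography}{9}

\bibitem{MW} P.~R.~Milgrom and R.~J.~Weber, \emph{A theory of auctions and competitive bidding}. Econometrica 50 (1982): 1089--1122.

\bibitem{KM} V.~Krishna and J.~Morgan, \emph{An analysis of the war of attrition and the all-pay auction}. J.~Economic Theory 72 (1997): 343--362.

\bibitem{AL} E.~Amann and W.~Leininger, \emph{Expected revenue of all-pay and first-price sealed-bid auctions with affiliated signals}. J.~Economics 61 (1995): 273--279.

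\bibitem{KU} B.~Kang and J.~Unwin, \emph{All-pay auctions with different forfeits}. Games 17 (2026): 2; arXiv:2002.02599. Theorem and section numbers refer to the arXiv version.

\bibitem{Myerson} R.~B.~Myerson, \emph{Optimal auction design}. Mathematics of Operations Research 6 (1981): 58--73.

\bibitem{RS} J.~G.~Riley and W.~F.~Samuelson, \emph{Optimal auctions}. American Economic Review 71 (1981): 381--392.

\bibitem{Krishna} V.~Krishna, \emph{Auction Theory}. Academic Press (2002).

\bibitem{CMV} C.~K.~Chi, P.~Murto and J.~V\"alim\"aki, \emph{All-pay auctions with affiliated binary signals}. J.~Economic Theory 179 (2019): 99--130.

\end{thebibliography}

\end{document}
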